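# Deciding Qualitative Equivalence of Timed Probabilistic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanotte and Beauquier proved that qualitative formulae of the Probabilistic Monadic Logic of Order can be model checked on finite Markov decision processes and on Probabilistic Timed Automata. We ask when two systems satisfy the same qualitative formulae. For two Probabilistic Timed Automata with the same clocks and atomic propositions, we prove that this problem is EXPTIME-complete. The result covers classical and urgent semantics and puts no bound on the constants in the formulae. The lower bound holds without clocks. It is also EXPTIME-complete to decide whether every ω-regular property that one Markov decision process can satisfy almost surely can be satisfied almost surely by another, and likewise for positive probability.

## 1 Introduction

A specification logic induces an equivalence: two systems are equivalent if no formula tells them apart. Deciding it tells us whether one system can replace another without being verified again. For finite nondeterministic systems and linear time logics, the equivalence is equality of traces. When probabilities are added, it also depends on what an adversary can enforce, and on when the adversary learns the result of a random choice.

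Beauquier, Rabinovich and Slissenko [2] introduced a monadic logic of probability for Markov chains. Lanotte and Beauquier [1] extended it to Markov decision processes, which they call Semi Markov Processes, and to Probabilistic Timed Automata, where formulae may contain predicates on clocks. They proved that model checking is decidable for *qualitative* formulae, whose probability bounds are 0 or 1.

Here we study the equivalence induced by these formulae, which to our knowledge has not been considered even without clocks. Known results concern branching time qualitative equivalences [4], quantitative trace refinement, which is undecidable [5], and trace containment for games without probabilities [6].

We prove that the equivalence is EXPTIME-complete for automata with the same clocks and propositions. There are two obstacles. First, safety or Büchi properties are not enough to compare what two systems can achieve almost surely, and neither is any fixed number of parity priorities. Second, the region graphs of the two automata are not enough. An adversary can signal what it knows through the length of a delay, and larger constants let a formula read more signals.

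For the first obstacle, we show that a property achievable by an automaton with $n$ locations can be strengthened to an achievable property with at most $2n+1$ priorities. For the second, we replace formulae by *testers*, which follow the fractional parts of clocks without storing large integer parts. A tree automaton can then search all relevant testers at once.

Section 2 recalls the model and the logic. Section 3 reduces equivalence to formulae with one probabilistic operator. Section 4 introduces testers, and Section 5 gives the algorithm and the lower bounds. Section 6 illustrates the two obstacles, and Section 7 compares the results with earlier work.

## 2 Basic notions

A *Semi Markov Process* has finitely many states, one of them initial. Each state has a nonempty finite set of *moves*, and each move gives a probability distribution on successors. As in [1], an *adversary* chooses a move deterministically after each finite run.

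A *parity condition* gives each state a positive integer, its *priority*. It accepts a run if the least priority seen infinitely often is even. WMLO denotes the weak monadic second order logic of $(\mathbb N,<)$. Values of free variables are coded in the usual way, by words of bit vectors that are eventually zero.

**Theorem 1 ([7], [8])**

1. *A set of infinite words is WMLO-definable iff a deterministic parity automaton recognizes it. A relation on numbers and finite sets is WMLO-definable iff its finite codes form a regular language.*
2. *In a Semi Markov Process with a parity condition, some memoryless adversary maximizes the probability of acceptance from every state.*

Under a memoryless adversary, a run almost surely enters a bottom strongly connected component and visits all its states infinitely often. We call these *bottom components*.

**Definition 2** *A* Probabilistic Timed Automaton *$T$ over clocks $C$ and propositions $L$ has a finite set $Q$ of locations, including an initial location $q_0$ and a location $trap$. It has a labelling $\lambda:Q\to2^L$ with $\lambda(trap)=\emptyset$, and finitely many edges $(q,a,q')$ with $q,q'\ne trap$. Each edge has a guard, a set of clocks to reset and a positive probability. Guards are built from $x\sim c$ and $x-y\sim c$ with $c\in\mathbb Z$. The probabilities of the edges with a common source and symbol sum to 1.*

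We assume that every location except $trap$ has an outgoing edge. A symbol is *available* in $q$ if it labels an edge leaving $q$, or if $q=trap$.

A configuration is a pair $(q,\xi)$ with $\xi:C\to\mathbb R^{\ge0}$, and runs start in $(q_0,\mathbf 0)$. We write $\xi[Z]$ for $\xi$ with the clocks in $Z$ set to 0. A move $(\tau,a)$ draws an edge $(q,a,q')$, with reset set $R$. It leads to $(q',(\xi+\tau)[R])$ if $\xi+\tau$ satisfies the guard, and to $(trap,\xi+\tau)$ otherwise. From $(trap,\xi)$ it leads to $(trap,\xi+\tau)$.

- The *classical semantics* allows every delay $\tau\ge0$ with every available symbol.
- The *urgent semantics* allows only the least delay that enables an edge, with the symbol of an edge then enabled. If there is no least such delay, it allows delay 0 with any available symbol.

Semi Markov Processes with labelled states are the case $C=\emptyset$.

The set $L_C$ consists of the propositions in $L$ and the predicates $x_t\sim c$, $x_t\sim y_t+c$ and $x_t^+\sim c$, for $c\in\mathbb N$. If step $t$ of a run starts in $(q_t,\xi_t)$ and has delay $\tau_t$, then $x_t=\xi_t(x)$ and $x_t^+=\xi_t(x)+\tau_t$. The *$c$-observation* of the step is the set of true propositions and true clock predicates with constants at most $c$.

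The logic $PMLO(L_C)$ adds to $WMLO(L_C)$ the operator $\exists P_{\sim p}(\phi_1|\phi_2)$. It holds if some adversary, starting from the initial configuration, gives
$$\Pr(\phi_1\wedge\phi_2)\sim p\cdot\Pr(\phi_2).$$
We omit $\phi_2$ when it is *true*. Operators may be nested and may contain free variables. A formula is *qualitative* if all its bounds $p$ are 0 or 1. For closed $\phi$, we write $T\models\phi$ if $\phi$ holds on every infinite run.

**Definition 3** *We write $T_1\equiv T_2$ if $T_1$ and $T_2$ satisfy the same closed qualitative formulae of $PMLO(L_C)$. Let $\star$ stand for "$=1$" or "$>0$". Then $Th_\star(T)$ is the set of closed formulae $\phi\in WMLO(L_C)$ such that $T\models\exists P_\star(\phi)$.*

From now on, $T_1$ and $T_2$ have the same clocks and propositions, and each has either semantics. Both have at most $n$ locations, counting $trap$. The constants in their guards are written in binary and have absolute value at most $K$. The letter $T$ denotes either automaton.

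## 3 Reduction to one probabilistic operator

### 3.1 Views

We use a variant of clock regions [3] in which the fractional part of a large clock can still be followed.

**Definition 4** *Let $c\ge K$. A* $c$-view *is a pair $(\xi,V)$, where $V\subseteq C$ contains every clock $x$ with $\xi(x)\le c$. The clocks in $V$ are* watched*. We write $(\xi,V)\approx_c(\xi',V)$ if:*

- *$\xi$ and $\xi'$ satisfy the same guards with constants in $[-c,c]$;*
- *the watched clocks have the same order of fractional parts in both, and the same watched clocks are integers.*

Consider the delays $\tau\ge0$ for which some watched clock is an integer in $\xi+\tau$. Each such point is a *cell*, and so is each connected component of the rest of $[0,\infty)$. Cells receive *indices* $0,1,2,\ldots$ from left to right, and the index of a delay is that of its cell.

The *outcome* of a step is the pair $(q',Z)$, where $q'$ is the new location and $Z$ is the set of clocks equal to 0 after the step. The new valuation is then $(\xi+\tau)[Z]$. For a given move, $q'$ determines $Z$, so there are at most $n$ outcomes.

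**Lemma 5** *Let $\rho$ be the $\approx_c$-class of $(\xi,V)$, and let $\tau$ have index $j$.*

1. *The set of indices depends only on $\rho$. The increase in the integer part of each watched clock depends only on $\rho$ and $j$. So does the class of $(\xi+\tau,V)$, which we denote by $\rho+j$.*
2. *If $V'\subseteq V\cup Z$ and $(\xi[Z],V')$ is a $c$-view, its class depends only on $\rho$, $Z$ and $V'$.*
3. *The pairs $(j,a)$ arising from moves allowed in $(q,\xi)$ depend only on $q$ and $\rho$. The distribution of outcomes depends only on $q$, $a$ and $\rho+j$. Urgent delays are at most $K$.*
4. *Let $g\le2|C|$ be twice the number of distinct fractional parts of watched clocks. Adding 1 to a delay adds $g$ to its index. If $j>gc$, then $\rho+j=\rho+(j+g)$.*

**PROOF.** The class $\rho$ determines the order in which watched clocks reach integers. Hence $\rho$ and $j$ determine the increases of their integer parts, which of them are integers, and their new fractional order. Clocks above $c$ stay above $c$, and differences do not change. This proves (1). After a reset, a difference involving a reset clock is 0, or the value of the other clock up to sign. This proves (2).

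Guards and the conditions $x=0$ are determined by $\rho+j$. So the delays enabling an edge form a union of cells. This union has a least element iff its first cell is a point or has index 0. Guards are constant for $\tau>K$, so a least element is at most $K$. This proves (3).

For (4), each time unit crosses $g/2$ points. A delay of index above $gc$ exceeds $c$, so all clocks then exceed $c$. One more time unit preserves fractional parts and differences. □

We call $(j,a)$ an *abstract move*. Under a fixed adversary, a finite run is determined by its sequence of locations. By Lemma 5 we can therefore replace moves by abstract moves step by step, or conversely, without changing these sequences or their probabilities.

A *$c$-region* is the $\approx_c$-class of a view $(\xi,\{x:\xi(x)\le c\})$. Let $R_c(T)$ be the Semi Markov Process whose states are pairs of a location and a $c$-region. Its moves are the abstract moves of index at most $2|C|(c+1)$. A state and a move determine the $c$-observation of the step.

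**Lemma 6** *Replacing every delay above $c+1$ by $c+1$ preserves locations, probabilities and $c$-observations. Hence $T$ and $R_c(T)$ produce the same sequences of $c$-observations, and their adversaries produce the same distributions of these sequences.*

**PROOF.** Every value $x_t$ or $x_t^+$, and every difference $x_t-y_t$, is up to sign a sum of consecutive delays. Such a sum is either unchanged, or exceeds $c$ both before and after the replacement. Urgent delays are unchanged. Finally, delays at most $c+1$ have index at most $2|C|(c+1)$. □

### 3.2 Nested operators

The next proof starts with the elimination of probabilistic operators from [1, Propositions 13 and 14], and observes that one elimination serves both automata.

**Proposition 7** *$T_1\equiv T_2$ iff $Th_{=1}(T_1)=Th_{=1}(T_2)$ and $Th_{>0}(T_1)=Th_{>0}(T_2)$. The same holds if all formulae are restricted to clock constants at most $c$, where $c\ge K$.*

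**PROOF.** The condition is clearly necessary. Assume it for constants at most $c$. We show by induction that each qualitative formula with such constants is equivalent, on the runs of both automata, to one WMLO formula with such constants.

An operator with bound 0 compares $\Pr(\phi_1\wedge\phi_2)$ with 0. An operator with bound 1 compares $\Pr(\neg\phi_1\wedge\phi_2)$ with 0. So each qualitative operator is constant or has the form $\exists P_\star(\psi)$, where by induction $\psi$ is a WMLO formula.

Take a deterministic parity automaton for $\psi$ that reads $c$-observations together with the code of the free variables. For each bit vector $\beta$, let $M_\beta$ be its product with $R_c(T)$ in which it reads $\beta$ at every step. Let $W$ be the set of states of $M_{\mathbf 0}$ from which acceptance can be given probability $\star$.

If $\star$ is "$=1$", let $Pre_\beta(X)$ be the set of states with a move in $M_\beta$ all of whose successors lie in $X$. If $\star$ is "$>0$", require only one successor in $X$. A valuation with code $\beta_0\cdots\beta_k\mathbf 0^\omega$ satisfies $\exists P_\star(\psi)$ iff the initial state belongs to
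$$Pre_{\beta_0}(\cdots Pre_{\beta_k}(W)\cdots).$$
A finite automaton reading from right to left checks this. Thus in $T_1$ the operator is equivalent to a WMLO formula $\chi$ without predicates.

Every number and every finite set is definable, so fixing a valuation turns $\psi$ into a closed formula. By hypothesis, the operator has the same truth value in $T_1$ and $T_2$ under each valuation. Hence $\chi$ also works in $T_2$, which completes the induction.

It remains to see that the two automata have the same sequences of $c$-observations. Since $R_c(T)$ is finite, this set of sequences is closed, and is determined by its finite prefixes. A word is such a prefix iff the formula stating that the observations begin with it belongs to $Th_{>0}(T)$. □

We must therefore decide inclusions $Th_\star(T_1)\subseteq Th_\star(T_2)$. If the initial locations have different labels, a formula about step 0 refutes the inclusion. We assume from now on that these labels agree.

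## 4 Testers

### 4.1 Testers and formulae

**Definition 8** *A* tester *$D$ has finitely many states, one of them initial. Each state $s$ carries a priority $\Omega(s)$ and a $\approx_K$-class $\rho_s$, with watched set $V_s$. The initial state carries the class of $(\mathbf0,C)$.*

*The tester has finitely many transitions $s\xrightarrow{j,Z,u}s'$, where $j$ is an index of $\rho_s$, $Z\subseteq C$ and $u\subseteq L$. There is at most one for each state and* letter *$(j,Z,u)$. We require that $V_{s'}\subseteq V_s\cup Z$, and that $\rho_{s'}$ is obtained from $\rho_s+j$ by resetting $Z$ and watching $V_{s'}$.*

*A clock in $V_s$* ticks *on this transition if its integer part increases during a delay of index $j$. The tester is* bounded *if it has no closed path along which some clock is always watched, belongs to no set $Z$, and ticks at least once.*

In state $s_t$, the tester reads step $t$ of a run as the letter $(j,Z,\lambda(q_{t+1}))$. Here $j$ is the index of $\tau_t$ for the view $(\xi_t,V_{s_t})$, and $(q_{t+1},Z)$ is the outcome. By Lemma 5, this view always belongs to $\rho_{s_t}$. The tester *accepts* if no transition is missing and its parity condition holds. We say that $T$ *$\star$-passes* $D$ if some adversary gives acceptance probability $\star$.

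Let $T\otimes D$ be the Semi Markov Process on pairs $(q,s)$, with priority $\Omega(s)$ and with the abstract moves of $q$ and $\rho_s$. Missing transitions lead to a sink of priority 1. Moves whose index is unused at $s$ lead surely to the sink, and we identify them. Then $T$ $\star$-passes $D$ iff acceptance can be given probability $\star$ in $T\otimes D$.

**Lemma 9** *Let $D$ be a bounded tester with $m$ states and indices at most $J$. Acceptance by $D$ is expressed by a closed formula of $WMLO(L_C)$ with constants at most $c=(m+1)J+1$.*

**PROOF.** Suppose that $D$ has read $t$ steps and watches $x$. Since the last configuration in which $x$ was 0, it has belonged to no set $Z$. By the condition $V_{s'}\subseteq V_s\cup Z$, it has been watched throughout this stretch.

If $x$ ticked on two steps of the stretch leaving the same state, $D$ would not be bounded. So it ticks on at most $m$ steps. Each step adds at most $J$ to its integer part, hence $x_t<mJ+1$. If the next index is at most $J$, then $x_t^+<c$.

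A deterministic parity automaton can now simulate $D$ on $c$-observations. If some watched clock has $x_t^+\ge c$, the index exceeds $J$ and the automaton rejects. Otherwise the observation gives, for each watched clock, the integer parts of $x_t$ and $x_t^+$ and whether $x_t^+$ is an integer. Together with $\rho_{s_t}$, these data determine the index $j$. The automaton rejects if $j>J$. If not, it stores $(s_t,j)$, with priority $\Omega(s_t)$, and reads $Z$ and $u$ from the next observation. Theorem 1 gives the formula. □

### 4.2 Bounding the priorities

A formula may need arbitrarily many priorities. However, once a suitable adversary is fixed, at most $n$ bottom components are compatible with what has been observed so far. It suffices to monitor their least priorities. We keep these in a list ordered by age, a device borrowed from determinization constructions [10].

**Proposition 10** *Let $\phi\in Th_\star(T_1)$. There is a bounded tester $D$ such that:*

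1. *$T_1$ $\star$-passes $D$;*
2. *every run of $T_1$ or $T_2$ accepted by $D$ satisfies $\phi$;*
3. *the priorities of $D$ lie in $\{1,\ldots,2n+1\}$;*
4. *each state has at most $n^2$ transitions, using at most $n$ indices.*

**PROOF.** Let $c\ge K$ bound the constants of $\phi$, and let $\mathcal A$ be a deterministic parity automaton for $\phi$.

We first build a tester $D_0$. Its state records the current label, the current $c$-region and the state of $\mathcal A$. It watches the clocks with value at most $c$, carries the corresponding $\approx_K$-class, and takes its priority $\Omega_0$ from $\mathcal A$. It has transitions for all letters of index at most $2|C|(c+1)$. These are well defined by Lemma 5.

The tester $D_0$ is bounded, because its state records the integer part of every watched clock. It satisfies (2) by construction, and (1) by Lemma 6.

Fix a memoryless optimal adversary $\sigma$ in $T_1\otimes D_0$. Say that $(q,s)$ *claims* $k$ if $k$ is even and $(q,s)$ lies in a bottom component under $\sigma$ whose least priority is $k$. Each pair claims at most one number, and
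$$(q,s)\text{ claims }k\quad\Longrightarrow\quad\Omega_0(s)\ge k.\tag{$*$}$$

A state of $D$ consists of a state $s$ of $D_0$, a set $P$ of locations of $T_1$, a list $\ell$ of at most $n$ distinct claimed numbers, and a priority. It carries the class $\rho_s$. Initially $s$ is initial, $P=\{q_0\}$, the list is empty and the priority is 1.

On a letter $(j,Z,u)$, let $s'$ be the successor of $s$ in $D_0$. Let $P'$ be the set of $q'$ with $\lambda(q')=u$ such that, for some $q\in P$, the move $\sigma(q,s)$ has index $j$ and possible outcome $(q',Z)$. The transition exists iff $s'$ exists and $P'\ne\emptyset$. Each $q\in P$ contributes one index and at most $n$ letters, which gives (4).

Let $E$ be the set of numbers claimed by pairs $(q',s')$ with $q'\in P'$. To obtain the new list, delete from $\ell$ the entries outside $E$ and append the missing elements of $E$ in increasing order. The new priority is the least of the following numbers:

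- $2h-1$, for each $h$ such that the $h$-th entry of $\ell$ is deleted;
- $2h$, for each $h$ such that the $h$-th entry is kept and equals $\Omega_0(s')$;
- $2n+1$.

This gives (3). Closed paths of $D$ project to closed paths of $D_0$, so $D$ is bounded.

We show that a run with no missing transition is accepted by $D$ iff
$$\text{some }k\text{ is eventually always in }E\text{ and equals }\Omega_0(s')\text{ infinitely often.}\tag{$**$}$$
Suppose that the least priority seen infinitely often is $2h$. Eventually none of the first $h$ entries is deleted. The $h$-th entry is then constant, and it satisfies $(**)$.

Conversely, suppose that $k$ satisfies $(**)$. Once $k$ stays in the list, its position can only decrease, so it stabilizes at some $h$. From then on every odd priority exceeds $2h$, while a priority at most $2h$ occurs infinitely often. So $D$ accepts.

By $(*)$, condition $(**)$ implies that the even number $k$ is the least priority seen infinitely often in $D_0$. This proves (2).

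Finally, let $T_1$ play $\sigma$. Its location always belongs to $P$, so $D$ lacks a transition only when $D_0$ does. With probability $\star$, the run enters a bottom component with even least priority $k$ and visits all its states infinitely often. Such a run satisfies $(**)$. This proves (1). □

### 4.3 Bounding the delays

Put $J=2|C|(K+n)$. Call a tester *small* if it is bounded, its priorities lie in $\{1,\ldots,2n+1\}$, its indices are at most $J$, and each state has at most $n^2$ transitions. Its number of states is unrestricted.

**Proposition 11** *$Th_\star(T_1)\not\subseteq Th_\star(T_2)$ iff there is a small tester that $T_1$ $\star$-passes and $T_2$ does not.*

**PROOF.** Such a tester gives a separating formula by Lemma 9. Conversely, let $\phi\in Th_\star(T_1)\setminus Th_\star(T_2)$, and take $D$ from Proposition 10. Then $T_1$ $\star$-passes $D$ and $T_2$ does not. We renumber the indices at each state $s$.

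Let $g$ be the number from Lemma 5(4) for $\rho_s$. Keep the indices at most $gK$. If $g=0$, there are no others. In each residue class modulo $g$, send the $i$-th smallest used index above $gK$ to the $i$-th smallest integer above $gK$ in that class. At most $n$ indices are used, so this defines an injection $f_s$ with
$$f_s(j)\le j,\qquad f_s(j)\le g(K+n)\le J,\qquad \rho_s+f_s(j)=\rho_s+j.$$

Replace $j$ by $f_s(j)$ in the transitions leaving $s$. By injectivity and the last equality, the result $D'$ is a tester. A clock that ticks for $f_s(j)$ also ticks for $j$, so $D'$ is bounded, and hence small.

In classical semantics, $(j,a)$ is allowed iff $(f_s(j),a)$ is, and the two moves have the same distribution of outcomes. In urgent semantics only indices at most $gK$ are allowed, and the transitions with these indices are unchanged. Thus $T\otimes D$ and $T\otimes D'$ offer the same distributions at each state, except possibly for moves leading surely to the sink. Their maximal acceptance probabilities are therefore equal, for both automata. □

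The renumbering may change the property expressed by the tester. What it preserves is which of the two automata pass.

## 5 Deciding equivalence

### 5.1 From probabilities to games

We use a form of the reduction of Chatterjee, Jurdziński and Henzinger [9], and include its proof.

Let $M$ be a Semi Markov Process with priorities in $\{1,\ldots,2n+1\}$. Eve and Adam play in rounds. In each round the priority of the current state is emitted, Eve chooses a move, and Adam chooses an even $k\in\{0,\ldots,2n+2\}$. Eve then does one of two things:

- she emits $k$ and lets Adam select a successor of positive probability;
- provided $k>0$, she emits $k-1$ and selects such a successor herself.

Eve wins if the least number emitted infinitely often is even. This is the game $G_{=1}(M)$. The game $G_{>0}(M)$ has a preliminary phase, in which Eve chooses both moves and successors and each round emits 1. She may switch to $G_{=1}(M)$ at any state.

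**Lemma 12** *Eve wins $G_\star(M)$ iff some adversary gives acceptance probability $\star$.*

**PROOF.** Suppose that a memoryless adversary $\sigma$ gives probability 1. Eve plays its moves. Outside the bottom components, she selects the successor whenever $k>0$, following a shortest path to a bottom component. If none is reached, then 0 is emitted infinitely often and she wins.

In a bottom component, the least priority $e$ is even. Eve emits $k$ if $k\le e$. Otherwise she emits $k-1>e$ and follows a shortest path to a state of priority $e$. Every odd number emitted exceeds $e$, and an even number at most $e$ is emitted infinitely often. So she wins.

Conversely, if Eve wins $G_{=1}(M)$, she has a positional winning strategy [7]. Its choices of moves form a memoryless adversary. Suppose that a reachable bottom component has odd least priority $o$. Adam steers the play there using $k=0$. He then always chooses $k=o+1$, and follows a shortest path to priority $o$ whenever he selects. No number below $o$ is emitted again. The number $o$ is emitted infinitely often, whether or not Eve selects infinitely often. This is a contradiction, so the adversary gives probability 1.

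By Theorem 1, positive probability is achievable iff some finite run reaches a state from which probability 1 is achievable. This is what the preliminary phase expresses. □

### 5.2 The algorithm

We recall the facts on automata over infinite $d$-ary trees that we need.

**Theorem 13 ([7], [11])** *Alternating parity tree automata are closed under complement and intersection at linear cost. One with $m$ states has an equivalent nondeterministic parity automaton with $2^{poly(m)}$ states and $poly(m)$ priorities. It can be built in time polynomial in the size of the given automaton, including its alphabet, and in $2^{poly(m,d)}$.*

*Emptiness of a nondeterministic automaton of size $N$ with $k$ priorities is decidable in time $N^{O(k)}$. If it is nonempty, it accepts the unfolding of a graph with at most $N$ vertices.*

**Theorem 14** *For automata $T_1,T_2$ with the same clocks and propositions, the inclusion $Th_\star(T_1)\subseteq Th_\star(T_2)$ is decidable in exponential time. If it fails, some separating formula has at most exponential constants. This formula is recognized by a deterministic parity automaton with at most exponentially many states and at most $2n+1$ priorities.*

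**PROOF.** We code the unfolding of a small tester as an $n^2$-ary tree. The label of a node gives a $\approx_K$-class, a priority at most $2n+1$, and a list of at most $n^2$ distinct letters with indices at most $J$. The $i$-th child corresponds to the $i$-th letter. A node is *live* if its path from the root uses only listed letters. Other nodes are ignored.

A class is described by the data of Definition 4, on which the operations of Lemma 5 can be computed. These data have polynomial length, so the alphabet has exponential size. We check three conditions.

*(a) Consistency.* The root has the initial class, and the transitions at live nodes obey Definition 8. A deterministic safety automaton checks this by passing $\rho+j$ and $Z$ to each live child. It has exponentially many states.

*(b) Boundedness.* There is no infinite live path on which some clock is eventually always watched, eventually belongs to no set $Z$, and ticks infinitely often. A universal co-Büchi automaton with $O(|C|+1)$ states checks this. On the unfolding of a finite tester whose states are all reachable, this condition is equivalent to boundedness.

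*(c) Separation.* For $i=1,2$, an alternating automaton $\mathcal B_i$ plays the game of Lemma 12 for $T_i$ on the tree. Its state stores a location of $T_i$, the phase, and the least number emitted in the last round. It reads the class and the priority from the node, so it does not store them.

Eve's choices are disjunctions and Adam's are conjunctions. Eve chooses among the abstract moves whose index is listed, since the others lose. An outcome sends the automaton to the child with the corresponding letter, or gives *false* if the letter is absent. Thus $\mathcal B_i$ has $O(n^2)$ states.

On the unfolding of a tester $D$, the acceptance game of $\mathcal B_i$ is an unfolding of $G_\star(T_i\otimes D)$, with the sink replaced by an immediate loss. By Lemma 12, $\mathcal B_i$ accepts iff $T_i$ $\star$-passes $D$. We require that $\mathcal B_1$ accepts and $\mathcal B_2$ rejects.

Conditions (b) and (c) together need an alternating automaton with polynomially many states. We make it nondeterministic and only then take the product with (a). The result has exponential size and polynomially many priorities, so its emptiness is decidable in exponential time.

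If the inclusion fails, Proposition 11 gives an accepted tree. Conversely, if some tree is accepted, then so is the unfolding of a graph of exponential size. The part of this graph reachable by listed letters is a small tester that $T_1$ $\star$-passes and $T_2$ does not. Lemma 9 and its proof give the formula and the parity automaton. In both directions Lemma 12 is applied only to finite processes. □

### 5.3 Lower bounds

**Proposition 15** *The relation $\equiv$ and both inclusions $Th_\star(T_1)\subseteq Th_\star(T_2)$ are EXPTIME-hard for Semi Markov Processes with probabilities in $\{\frac12,1\}$.*

**PROOF.** Universality of nondeterministic automata on finite binary trees is EXPTIME-complete [12]. Let $\mathcal B$ be such an automaton, read top-down, with initial state $r_0$ and rules $r\to f(r',r'')$ or $r\to e$. By removing states that accept no tree, we may assume that every state has a rule. If $r_0$ is removed, the instance is trivially negative.

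The process $M(\mathcal B)$ has a state $(r,d)$, labelled $d$, for each $d\in\{\#,0,1\}$. It also has one state for each rule, labelled by the symbol of that rule. It starts in $(r_0,\#)$.

In $(r,d)$ the adversary chooses a rule of $r$ and moves to it. A rule $r\to f(r',r'')$ leads to $(r',0)$ or $(r'',1)$ with equal probability. A leaf rule leads to $(r_0,\#)$ and starts a new round. Let $U$ be the same process for the one-state automaton accepting all trees.

In both processes every coin toss is visible. So the distribution of label sequences is determined by the function giving the next tree symbol after each finite sequence of labels. In $U$, every such function can be realized.

Suppose that $\mathcal B$ is universal. At each $\#$, such a function describes a finite or infinite tree for the coming round. The automaton $\mathcal B$ accepts every truncation of this tree completed with leaves. By König's lemma it has a run on the whole tree, which the adversary can follow. Thus $U$ and $M(\mathcal B)$ produce the same distributions, and $U\equiv M(\mathcal B)$ by Proposition 7.

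Suppose instead that $\mathcal B$ rejects a tree of height $h$. Let $\phi$ state that every round spells a branch of this tree. Then $\phi\in Th_{=1}(U)$. In $M(\mathcal B)$, whatever the past, some sequence of at most $h$ tosses makes the next round deviate from the tree. Otherwise the choices of the adversary would form an accepting run. Each round therefore deviates with probability at least $2^{-h}$, so $\phi\notin Th_{>0}(M(\mathcal B))$. Both inclusions fail for $T_1=U$ and $T_2=M(\mathcal B)$. □

Proposition 7, Theorem 14 and Proposition 15 give the main result.

**Theorem 16** *It is EXPTIME-complete to decide whether two Probabilistic Timed Automata with the same clocks and propositions satisfy the same closed qualitative formulae of $PMLO(L_C)$. This holds for classical semantics, for urgent semantics, and for Semi Markov Processes. In each case, deciding inclusion of the sets $Th_{=1}$, or of the sets $Th_{>0}$, is also EXPTIME-complete.*

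Quantitative thresholds behave differently. The next argument adapts the reduction from probabilistic automata used for trace refinement in [5].

**Proposition 17** *It is undecidable whether two Semi Markov Processes satisfy the same formulae $\exists P_{>p}(\phi)$, where $p$ is rational and $\phi$ is a closed WMLO formula.*

**PROOF.** It is undecidable whether a probabilistic finite automaton accepts every word $w$ with probability $a(w)\le\frac12$ [13]. Let $M$ output uniformly random letters or $\#$ until the first $\#$, while simulating the automaton without displaying its state. If the automaton accepts, the adversary chooses between the continuations $yes^\omega$ and $no^\omega$. Otherwise the continuation is $no^\omega$.

Let $\pi(w)>0$ be the probability of $w\#$. Let $y_w,z_w\in\{0,1\}$ be the truth values of $\phi$ on its two continuations. The maximal probability of $\phi$ is
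$$\sum_w\pi(w)\big(z_w+a(w)\max(y_w-z_w,0)\big).$$

Let $N$ be the same process with a fair coin in place of the automaton, and let $M'$ allow an initial choice between $M$ and $N$. If $a(w)\le\frac12$ for all $w$, then $M'$ and $N$ have the same maximum for every $\phi$. If $a(w)>\frac12$, the formula describing $w\#\,yes^\omega$ has different maxima. □

## 6 Two examples

**No fixed number of priorities suffices.** Let $k\ge3$ be odd. We define two processes with labels $1,\ldots,k$, both starting with label 1.

In $N$, the adversary chooses an odd $i\le k$ at each step, and the next label is uniform in $\{1,\ldots,i\}$. The Markov chain $M$ first outputs uniform labels in $\{1,\ldots,k\}$. At each step, with probability $\frac12$, it ends this phase and draws an even $i<k$ uniformly. It then outputs uniform labels in $\{1,\ldots,i\}$ forever.

The property "the largest label seen infinitely often is even" belongs to $Th_{=1}(M)$ and not to $Th_{=1}(N)$. We show that every such separating property needs at least $k$ priorities.

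Take a deterministic parity automaton with fewer than $k$ priorities that accepts almost surely on $M$. Consider its states reachable after the initial label. In each bottom component $B_k$ choose a chain $B_k\supseteq\cdots\supseteq B_1$, where $B_i$ is a bottom component for the labels at most $i$.

For even $i$, the chain $M$ has positive probability of drawing $i$ while the automaton is in $B_i$. So the least priority of $B_i$ is even. The least priorities are monotone in $i$ and take fewer than $k$ values, so two consecutive ones coincide. Hence some $B_i$ with $i$ odd also has even least priority. The adversary of $N$ plays $k$ until the automaton reaches such a set, and then plays $i$ forever. The automaton accepts almost surely.

**The constants in the guards do not bound the constants in the formulae.** Fix $m\ge0$ and let $k=2m+2$. We use classical semantics and one clock $x$, which is never reset.

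At step 0, with guard $x=0$, the automaton $T_1$ rolls a die with $k$ faces and stores the result in an unlabelled location. At step 1, with guard $x>0$, it displays the result $i$ by entering an absorbing location labelled $face_i$.

The automaton $T_2$ is the same, except that at step 0 the adversary must choose two faces to be merged. Both lead to one location, and a coin tossed at step 1 decides between them. The formula
$$\exists P_{=1}\Big(\bigvee_{i=1}^{k}\big(face_i(2)\wedge x_1^+=i\big)\Big)$$
asks the adversary to announce the result by its delay. It holds in $T_1$ and fails in $T_2$.

Now let $\phi$ be a closed WMLO formula with constants at most $m$. By a *prefix* we mean the $m$-observations of steps 0 and 1 together with the label at step 2. Both automata have the same prefixes, and each prefix leads to the same location and $m$-region in both. So they agree on $\exists P_{>0}(\phi)$.

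Call a prefix *good* if $\phi$ can be made almost sure after it. In $T_1$, the formula $\exists P_{=1}(\phi)$ holds iff some prefix ending in $trap$ is good, or every face forms a good prefix with some region of positive delays. In $T_2$, the second alternative also requires two faces to use the same region. This is automatic, since there are only $2m+1$ such regions.

By Proposition 7, the automata agree on all qualitative formulae with constants at most $m$. Yet they are inequivalent, and their guards use only the constant 0.

## 7 Discussion

We have shown that qualitative equivalence is decidable in exponential time for automata with the same clocks and propositions. Clocks do not add an exponential to the complexity class. Their regions are visible to formulae, so they can be kept in the labels of the tree and out of the states of the alternating automata.

The closest algorithm is the one for alternating trace containment by Alur, Henzinger, Kupferman and Vardi [6], a problem that is also EXPTIME-complete. We take from them the idea of using tree automata to search for a set of traces that one system can enforce and the other cannot. In their setting every outcome must be correct, so closed sets of traces suffice. The first example shows that almost sure satisfaction needs unboundedly many priorities, and Proposition 10 is what makes the search possible.

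Chatterjee, de Alfaro, Faella and Legay [4] study equivalences for qualitative branching time logics, whose operators are evaluated at intermediate states. The operators of [1] always start from the initial configuration, which gives the linear time relation of Proposition 7. Fijalkow, Kiefer and Shirmohammadi [5] prove that linear time refinement is undecidable when distributions of traces must be matched exactly. Theorem 16 shows that its qualitative counterpart is decidable.

We have not treated automata with additional clocks hidden from the logic. Nor does our method decide the equivalence induced by the first order fragment or by LTL, since the tester in Proposition 10 need not be first order definable even when $\phi$ is.
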